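# On Large Deviations of the Truncated Plug-in Estimator of Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

The effect of truncation on the error probability of the kernel plug-in estimator of Fisher information is studied. The density may be any density on the line with finite Fisher information. The kernel is a sufficiently regular probability density. A necessary and sufficient condition for consistency is given. Suppose that it holds, and that the ratio of the bandwidth $h_n$ to the infimum of the density on the truncation interval tends to $a\in[0,\infty]$. The probability of overestimating by at least $\varepsilon$ is then $\exp\{-nh_n^2(R_a(\varepsilon)+o(1))\}$. The exponent $R_a$ is identified, and it depends on the density only through $a$. For suitable kernels, truncation increases it by an arbitrarily large factor. For the Gaussian kernel it equals $e\varepsilon/2$, whatever the density and the truncation.

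**2020 Mathematics Subject Classification.** Primary 62G07, 60F10; Secondary 62G20, 62B10.

**Key words and phrases.** Plug-in estimator, Fisher information, truncation, large deviations, heat flow.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent random variables with density $f$. The Fisher information

$$I(f)=\int\frac{(f'(x))^2}{f(x)}\,dx$$

is estimated by the truncated plug-in estimator

$$\widehat I_n=\int_{-s_n}^{s_n}\frac{(\widehat f_n'(x))^2}{\widehat f_n(x)}\,dx,\qquad \widehat f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big). \tag{1}$$

We allow $s_n=\infty$, and put $0/0=0$.

Estimators of this type go back to Bhattacharya (1967) and to Dmitriev and Tarasenko (1973). Nadaraya and Sokhadze (2016) extended the method to general integrands. They choose $s_n$ through an upper bound for

$$H(s)=\sup_{|x|\le s}\frac1{f(x)},$$

so that the denominator in (1) stays under control. Their exponential bound for the quadratic term has an exponent of order $nh_n^3$. Cao, Dytso, Fauß, Poor and Feng (2020) gave explicit finite-sample bounds, with exponents of order at most $nh_n^4$. Donoho (1988) showed that, without prior bounds on $f$, only lower confidence limits for $I(f)$ are possible. Overestimation is the event on which such limits fail.

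Exact large deviation rates are known for pointwise and uniform errors of kernel estimators and their derivatives (Louani (1998), Gao (2003), Mokkadem, Pelletier and Thiam (2006)). They do not determine the rate for (1), and we know of no exact rate for this estimator.

Truncation enters the above works on (1) as a device of proof. The aim of this article is to find out what it does to the error probability itself. We show that (1) is consistent exactly when

$$V_n=\frac1{nh_n^3}\int_{-s_n}^{s_n}\min\{1,nh_nf(x)\}\,dx\longrightarrow0. \tag{2}$$

Our main result is that, under (2), the logarithm of the probability of overestimation is of order $nh_n^2$. We find the constant whenever $h_nH(s_n)$ converges in $[0,\infty]$. If the limit is $0$, the constant is read off from the Fourier transform of $K$. If it is $\infty$, the constant is the best one in an inequality between Fisher information and entropy. The two can be arbitrarily far apart, but they coincide for the Gaussian kernel.

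Three ideas in the proofs are borrowed. We condition on the rare event and use the chain rule for relative entropy, as in Csiszár (1984) and Dupuis and Ellis (1997). We use the variational form of Fisher information (Huber (1981)). For the Gaussian kernel we use the log-convexity theorem of Ledoux, Nair and Wang (2021).

## 2 Preliminaries

The following conditions are in force throughout.

**Assumption (f).** The function $\sqrt f$ is locally absolutely continuous, and $I(f)=4\int((\sqrt f)')^2<\infty$.

Thus $f$ is bounded, continuous and vanishes at infinity, and $f'\in L_2$. It may have zeros, and $(\sqrt f)'=0$ almost everywhere on $\{f=0\}$.

**Assumption (k).** $K$ is a continuously differentiable probability density. The function $W=K+(K')^2/K$ is bounded, and $\int(1+z^2)W(z)\,dz<\infty$.

This covers the Gaussian kernel and all compactly supported densities with a Lipschitz derivative. Note that $|K'|\le W$.

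**Assumption (h).** $h_n\to0$, $s_n\in(0,\infty]$ and $s_n\to\infty$.

For a nonnegative measure or function $\nu$ with $W*\nu$ finite, put

$$u_\nu=K*\nu,\qquad p_\nu=K'*\nu,\qquad j_\nu=\frac{p_\nu^2}{u_\nu}=\sup_{v\in\mathbb R}(2vp_\nu-v^2u_\nu).$$

The Cauchy–Schwarz inequality gives $j_\nu\le W*\nu$. For nonnegative functions, which may be constants, put

$$d_\omega(G,\gamma)=\omega*(\sqrt G-\sqrt\gamma)^2.$$

Let $\ell(t)=t\log t-t+1$. For $t\ge0$ and $0<\delta<1$ we have

$$(\sqrt t-1)^2\le\ell(t),\qquad t\le A+\epsilon_A\ell(t),\quad\text{where }\epsilon_A\to0\text{ as }A\to\infty, \tag{3}$$

$$(t-1)^2\le2(1+\delta)\ell(t)\ \text{ if }|t-1|\le\delta,\qquad |t-1|\le C_\delta\ell(t)\ \text{ otherwise}. \tag{4}$$

A *profile* is a function $\rho\ge0$ that equals $1$ outside a bounded set and satisfies $0<\mathcal E(\rho)<\infty$. Here and below

$$\mathcal E(\rho)=\int\ell(\rho),\qquad \mathcal J(\rho)=\int j_\rho .$$

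With $\widetilde K$ the Fourier transform of $K$, define

$$\kappa(0)=2\sup_\xi\xi^2|\widetilde K(\xi)|^2,\qquad \kappa(b)=\sup\Big\{\frac{\mathcal J(\rho)}{\mathcal E(\rho)}:\rho\text{ a profile},\ \mathcal E(\rho)\le b\Big\},\quad 0<b\le\infty,$$

$$R_a(\varepsilon)=\inf\{r>0:\ r\kappa(ar)\ge\varepsilon\},\qquad 0\le a\le\infty .$$

We measure length in units of $h=h_n$. Usually omitting the index $n$, put

$$\tau=\frac1{nh^2},\qquad \sigma(x)=\sqrt{\frac{f(hx)}h},\qquad \nu_n=\tau\sum_{i=1}^n\delta_{X_i/h},\qquad S=\Big[-\frac{s_n}h,\frac{s_n}h\Big],$$

and $\theta=\min(1,\tau/\sigma^2)$. A change of variables gives

$$\widehat I_n=\int_Sj_{\nu_n},\qquad E\nu_n=\sigma^2,\qquad\int(\sigma')^2=\frac{I(f)}4,\qquad V_n=\int_S\theta\sigma^2 .$$

Since $\min(1,nhf)\ge\min(1,nh)\min(1,f)$, there is $c>0$ such that, for large $n$,

$$V_n\ge c\min\{(nh^3)^{-1},h^{-2}\}. \tag{5}$$

The local variation of $\sigma$ is measured by

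$$D(x)=\int W(x-y)(\sigma(y)-\sigma(x))^2dy,\qquad \Omega_L(x)=\sup_{|y-x|\le L}(\sigma(y)-\sigma(x))^2 .$$

We have $(\sigma(y)-\sigma(x))^2\le|y-x|\int_{[x,y]}(\sigma')^2$, and $((\sqrt f)')^2$ is integrable. Hence

$$(\sigma(y)-\sigma(x))^2\le\tfrac14I(f)|y-x|,\qquad\sup_{n,x}D(x)<\infty,\qquad\lim_n\sup_x\Omega_L(x)=0. \tag{6}$$

The same inequality gives $D+\Omega_L\le U*(\sigma')^2$, with the integrable function

$$U(s)=\int_{|z|\ge|s|}|z|W(z)\,dz+L\mathbf 1_{\{|s|\le L\}}.$$

In particular $\int(D+\Omega_L)$ is bounded in $n$. Suppose that $0\le\psi_n\le1$ and $\psi_n(x/h_n)\to\psi(x)$ on $\{f>0\}$. Returning to the original scale, where $U$ acts as an approximate identity in $L_1$, we get

$$\limsup_n\int\psi_n\,(D+\Omega_L)\le\|U\|_1\int\psi\,((\sqrt f)')^2. \tag{7}$$

In particular, $\int\theta(D+\Omega_L)\to0$ if $nh\to\infty$.

Finally, let $G=\sigma^2\rho$ and $m=\sigma^2\ell(\rho)$. By (3), $(\sqrt G-\sigma)^2\le m$. Also $\|\sigma(\cdot-z)-\sigma\|_2\le|z|\|\sigma'\|_2$. So for $\omega\ge0$,

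$$\int d_\omega(G,\sigma(x)^2)(x)\,dx\le\Big(2\int m+\frac{I(f)}2\Big)\int(1+z^2)\omega(z)\,dz. \tag{8}$$

Constants denoted by $C$ never depend on $n$.

## 3 Results

**Lemma 3.1.** *There is $C$ such that, for all functions $\gamma\ge0$ and constants $c\ge0$,*

$$j_\gamma\le C\,d_W(\gamma,c^2). \tag{9}$$

*For each $\eta>0$ there are a constant $C_\eta$ and functions $0\le F\le W$ and $\omega\ge0$, with $\int(1+z^2)\omega\le\eta$, such that for all measures $\nu\ge0$, functions $G,\gamma\ge0$ and constants $c\ge0$,*

$$j_\nu\le j_\gamma+d_\omega(\gamma,c^2)+C_\eta\min(Z,Z^2/c^2), \tag{10}$$

$$j_G\le j_\gamma+d_\omega(\gamma,c^2)+C_\eta\,d_W(G,\gamma). \tag{11}$$

*Here $Z=|K*(\nu-\gamma)|+|K'*(\nu-\gamma)|+|F*(\nu-\gamma)|$, and the minimum means $Z$ if $c=0$.*

**Lemma 3.2.** *The function $\kappa$ is nondecreasing on $[0,\infty]$ and continuous at $0$, and $0<\kappa(0)\le\kappa(\infty)<\infty$.*

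**Lemma 3.3.** *Let $\rho_n\ge0$ satisfy $\int\sigma^2\ell(\rho_n)\le r$, where $r>0$. If $b=\infty$ or $b>r\limsup h_nH(s_n)$, then*

$$\limsup_n\int_Sj_{\sigma^2\rho_n}\le I(f)+r\kappa(b).$$

**Lemma 3.4.** (a) *For every event $\mathcal A$ of positive probability determined by $X_1,\dots,X_n$,*

$$E(\widehat I_n\mid\mathcal A)\le C\big(1+V_n-\tau\log P(\mathcal A)\big).$$

(b) *Let $V_n\to0$, and let $P\{\widehat I_n\ge I(f)+\varepsilon\}\ge e^{-r/\tau}$ for infinitely many $n$. Then $\varepsilon\le r\kappa(b)$ for every $b$ allowed in Lemma 3.3.*

**Theorem 3.1.** *Under* (f), (k) *and* (h) *the following are equivalent:*

(i) $V_n\to0$;

(ii) *$\widehat I_n\to I(f)$ with probability $1$;*

(iii) *$\widehat I_n\to I(f)$ in probability.*

*Moreover, for each $\varepsilon>0$ there is $c>0$ such that $P\{\widehat I_n\le I(f)-\varepsilon\}\le e^{-cn}$ for large $n$.*

**Theorem 3.2.** *Let* (f), (k) *and* (h) *hold, let $V_n\to0$, and let $h_nH(s_n)\to a\in[0,\infty]$. Then for every $\varepsilon>0$*

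$$\lim_{n\to\infty}\frac1{nh_n^2}\log P\{\widehat I_n\ge I(f)+\varepsilon\}=-R_a(\varepsilon).$$

*In particular, the limit is $-\varepsilon/\kappa(0)$ if $a=0$, and $-\varepsilon/\kappa(\infty)$ if $a=\infty$.*

**Remark 3.1.** By Theorem 3.1, the hypothesis $V_n\to0$ says only that the estimator is consistent, and the same limit holds for $P\{|\widehat I_n-I(f)|\ge\varepsilon\}$. The untruncated estimator always has $a=\infty$. For $0<a<\infty$, the ratio $R_a(\varepsilon)/\varepsilon$ tends to $1/\kappa(0)$ as $\varepsilon\to0$ and to $1/\kappa(\infty)$ as $\varepsilon\to\infty$.

**Remark 3.2.** The threshold has a simple meaning. Where $f$ is of order $h_n$, an interval of length $h_n$ holds about $nh_n^2$ observations. At a cost of order $nh_n^2$ in the logarithm of the probability, they can be rearranged into any profile. Where $f\gg h_n$, the same cost buys only a small ripple. Truncation with $a=0$ removes the first possibility.

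**Theorem 3.3.** *For the standard Gaussian kernel, $\kappa(b)=2/e$ for all $b\in[0,\infty]$. Consequently, under* (f), (h) *and $V_n\to0$, for every $\varepsilon>0$*

$$\lim_{n\to\infty}\frac1{nh_n^2}\log P\{\widehat I_n\ge I(f)+\varepsilon\}=-\frac{e\,\varepsilon}2 .$$

**Remark 3.3.** The proof of Theorem 3.3 is specific to the line. The log-convexity on which it rests fails in dimensions two and higher (Zou, Fan, Gao and Wang (2026)).

## 4 Proofs

**Proof of Lemma 3.1.** By the Cauchy–Schwarz inequality,

$$W*|G-\gamma|\le2\sqrt{(W*\gamma)\,d_W(G,\gamma)}+d_W(G,\gamma). \tag{12}$$

By homogeneity, it suffices to prove (9) and (10) for $c=0$ and $c=1$. Put $\Delta=d_W(\gamma,c^2)$.

For $c=0$, (9) follows from $j_\gamma\le W*\gamma$. Let $c=1$. By (12) and $\int K'=0$, there is $\Delta_0\in(0,1)$ such that

$$|u_\gamma-1|\le\tfrac14,\qquad|p_\gamma|\le C\sqrt\Delta\qquad\text{when }\Delta\le\Delta_0. \tag{13}$$

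This gives (9) for $\Delta\le\Delta_0$. Otherwise $j_\gamma\le W*\gamma\le2\Delta+2\|W\|_1\le C\Delta$.

For $B>0$ put $F=K\,(|K'|/K-B)_+^2$. Then $F\le W$, and $\int(1+z^2)F\to0$ as $B\to\infty$. When $u_\nu>0$,

$$j_\nu=\max_{|v|\le B}(2vp_\nu-v^2u_\nu)+u_\nu\big(|p_\nu|/u_\nu-B\big)_+^2 .$$

The ratio $p_\nu/u_\nu$ is an average of $K'/K$, so by Jensen's inequality the last term is at most $F*\nu$. Hence, in all cases,

$$j_\nu\le j_\gamma+(B+1)^2Z+F*\gamma. \tag{14}$$

This is (10) for $c=0$, with any $\omega\ge F$.

Let $c=1$ and $\delta>0$. If $\Delta\le\Delta_0$ and $Z\le1/4$, then (13) gives

$$j_\nu-j_\gamma\le C(\sqrt\Delta\,Z+Z^2)\le\delta\Delta+C_\delta Z^2.$$

In the remaining case,

$$1\le\Delta/\Delta_0+16\min(Z,Z^2). \tag{15}$$

Insert into (14) the bounds

$$F*\gamma\le2d_F(\gamma,1)+2\|F\|_1,\qquad(B+1)^2Z\le\delta+C_{B,\delta}\min(Z,Z^2),$$

and multiply the constant term $\delta+2\|F\|_1$ by the right side of (15). In both cases we obtain (10) with

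$$\omega=2F+(\delta+2\|F\|_1)W/\Delta_0.$$

Choose $B$ and $\delta$ so that $\int(1+z^2)\omega\le\eta/2$.

For (11), take $\nu=G$ and put $\Theta=d_W(G,\gamma)$. Since $\sqrt{W*\gamma}\le\sqrt\Delta+c\sqrt{\|W\|_1}$, (12) gives $Z\le Z_1+Z_2$, where $Z_1=Cc\sqrt\Theta$ and $Z_2=C(\sqrt{\Delta\Theta}+\Theta)$. Considering which of the two is larger, we find for any $\delta'>0$ that

$$\min(Z,Z^2/c^2)\le C(\Theta+\sqrt{\Delta\Theta})\le\delta'\Delta+C_{\delta'}\Theta .$$

Adding a small multiple of $W$ to $\omega$ and enlarging $C_\eta$ completes the proof. □

**Proof of Lemma 3.2.** By (9) with $c=1$ and by (3), $\mathcal J\le C\mathcal E$. So $\kappa(\infty)<\infty$.

The norm of convolution with $K'$ on $L_2$ is $\sqrt{\kappa(0)/2}>0$. If $\zeta\neq0$ is bounded and has bounded support, then

$$\frac{\mathcal J(1+t\zeta)}{\mathcal E(1+t\zeta)}\longrightarrow\frac{2\|K'*\zeta\|_2^2}{\|\zeta\|_2^2}\qquad\text{as }t\to0.$$

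Hence $\kappa(b)\ge\kappa(0)$ for all $b>0$. Monotonicity on $(0,\infty]$ is clear.

Now let $\mathcal E=\mathcal E(\rho)$ be small. By (12) and (3), $|u_\rho-1|\le C\sqrt{\mathcal E}$. Split $\rho-1$ according to whether $|\rho-1|\le\delta$. By (4) and Young's inequality,

$$\|p_\rho\|_2\le\sqrt{(1+\delta)\kappa(0)\mathcal E}+C_\delta\|K'\|_2\,\mathcal E.$$

Therefore $\kappa(0+)\le(1+\delta)\kappa(0)$ for each $\delta>0$. □

**Proof of Lemma 3.3.** Write $\rho=\rho_n$, $G=\sigma^2\rho$ and $m=\sigma^2\ell(\rho)$. Fix $\eta\in(0,1)$ and a smooth function $0\le\chi\le1$ with compact support in $\{f>0\}$. Put $\chi_n(x)=\chi(hx)$. We estimate $\int\chi_n^2j_G$ and $\int_S(1-\chi_n^2)j_G$ separately.

*The first part.* On the support of $\chi_n$ we have $1/\sigma\le C\sqrt h$. By (6),

$$d_W(G,\sigma(x)^2)(x)\le2W*m(x)+2D(x)\le C.$$

So (12) shows that $u_G/\sigma^2\to1$ uniformly on this support. It remains to estimate $\|\chi_np_G/\sigma\|_2$.

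Write $G=\sigma^2+\sigma\zeta+q$, where $\zeta=\sigma(\rho-1)\mathbf 1_{\{|\rho-1|\le\eta\}}$. By (4), $\zeta^2\le2(1+\eta)m$ and $|q|\le Cm$. Hence

$$\|\chi_n(K'*q)/\sigma\|_2\le C\sqrt h\,\|K'\|_2\|q\|_1\to0.$$

By (6),

$$\Big|\chi_n(x)\frac{\sigma(y)}{\sigma(x)}-\chi_n(y)\Big|\le C\big(h|x-y|+\sqrt{h|x-y|}\big).$$

Young's inequality now gives

$$\chi_np_G/\sigma=b_n+K'*(\chi_n\zeta)+o(1)\quad\text{in }L_2,\qquad b_n=\chi_n(K'*\sigma^2)/\sigma .$$

We have $b_n(x)=\sqrt h\,\beta_n(hx)$, where

$$\beta_n=\frac{\chi}{\sqrt f}\,\big(f'*h^{-1}K(\cdot/h)\big)\longrightarrow\frac{\chi f'}{\sqrt f}\quad\text{in }L_2.$$

Thus $\limsup\|b_n\|_2^2\le I(f)$. The multipliers $h\xi\widetilde K(h\xi)$ are bounded and tend to zero pointwise. By Plancherel's theorem, $\|K'(-\,\cdot)*b_n\|_2\to0$, so the inner product of $b_n$ and $K'*(\chi_n\zeta)$ tends to zero. Consequently

$$\int\chi_n^2j_G\le I(f)+(1+\eta)\kappa(0)\int\chi_n^2m+o(1). \tag{16}$$

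*The second part.* Take $\omega$ and $C_\eta$ from Lemma 3.1, and let $W_M=W\mathbf 1_{\{|z|>M\}}$. Choose $A\ge2$ and $M>0$ so that

$$C_\eta(\epsilon_A\|W\|_1+2\|W_M\|_1)\le\eta,$$

and put $L=M/\eta$. For $t\in\mathbb R$ define

$$B_t=[t-L,t+L],\qquad B_t^+=[t-L-M,t+L+M],\qquad c_t=\min_{B_t^+}\sigma .$$

Let $\gamma_t=c_t^2\rho$ on $B_t^+$ and $\gamma_t=c_t^2$ elsewhere.

Suppose that $B_t$ meets $S$. If $b<\infty$, then (6) gives $c_t\ge(hH(s_n))^{-1/2}-o(1)$, uniformly in $t$. Hence $\mathcal E(\gamma_t/c_t^2)\le r/c_t^2\le b$ for large $n$. For $b=\infty$ no such bound is needed. In either case the definition of $\kappa$ gives

$$\int j_{\gamma_t}\le\kappa(b)\int_{B_t^+}m. \tag{17}$$

This is trivially true if $c_t=0$.

By (3), $(\sqrt{\gamma_t}-c_t)^2\le m$, and

$$(\sqrt G-\sqrt{\gamma_t})^2\le\begin{cases}A(\sigma-c_t)^2+\epsilon_Am&\text{on }B_t^+,\\ 2(\sigma-c_t)^2+2m&\text{elsewhere.}\end{cases}$$

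For $x\in B_t$ we have $(\sigma(x)-c_t)^2\le\Omega_{2L+M}(x)$, and the points outside $B_t^+$ are at distance more than $M$ from $x$. Hence, on $B_t$,

$$d_W(G,\gamma_t)\le(\epsilon_AW+2W_M)*m+2AD+2A\|W\|_1\Omega_{2L+M}.$$

Apply (11) with $c=c_t$. On $B_t$ it gives

$$j_G\le j_{\gamma_t}+\omega_1*m+C(D+\Omega_{2L+M}),$$

where $\|\omega_1\|_1\le2\eta$. Neither $\omega_1$ nor $C$ depends on $t$ or $\chi$.

Multiply by $(1-\chi_n^2)\mathbf 1_S$, integrate over $B_t$, and then integrate against $dt/(2L)$. The function $\chi_n^2$ varies by $O(h)$ on $B_t^+$, and $|B_t^+|=2L(1+\eta)$. So (17) and (7) yield

$$\int_S(1-\chi_n^2)j_G\le(1+\eta)\kappa(b)\int(1-\chi_n^2)m+2\eta r+C\int(1-\chi^2)((\sqrt f)')^2+o(1),$$

with $C$ independent of $\chi$. Add (16) and use $\kappa(0)\le\kappa(b)$. Let $n\to\infty$, then $\chi\uparrow\mathbf 1_{\{f>0\}}$, and finally $\eta\to0$. □

**Proof of Lemma 3.4.** Let $Q=P(\cdot\mid\mathcal A)$ and $r_n=-\tau\log P(\mathcal A)$. Let $g_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$ under $Q$. Define the random functions

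$$\rho(x)=\frac1n\sum_{i=1}^n\frac{g_i(hx)}{f(hx)},\qquad G=\sigma^2\rho,\qquad m=\sigma^2\ell(\rho),$$

with $\rho=1$ where $\sigma=0$. The relative entropy of $Q$ with respect to $P$ is $-\log P(\mathcal A)$. Convexity of $\ell$ and the chain rule give

$$E_Q\int m\le\tau\sum_{i=1}^nE_Q\int g_i\log\frac{g_i}f=r_n. \tag{18}$$

If $|T|\le W$, then $T*(\nu_n-G)(x)$ is the sum of the $Q$-martingale differences obtained by centring the variables $\tau T(x-X_i/h)$. Its first absolute moment is at most $2E_QW*G(x)$. Its second moment is at most $\tau\|W\|_\infty E_QW*G(x)$. Therefore, in (10) with $\nu=\nu_n$, $\gamma=G$ and $c=\sigma(x)$,

$$E_Q\min(Z,Z^2/\sigma^2)\le C\theta\,E_QW*G .$$

By (3), $W*G\le2A\|W\|_1\sigma^2+2AD+\epsilon_AW*m$. Integrating (10) over $S$ and using (8) and (18), we obtain

$$E_Q\int_S(j_{\nu_n}-j_G)_+\le\eta\Big(2r_n+\frac{I(f)}2\Big)+CC_\eta\Big(AV_n+A\int\theta D+\epsilon_Ar_n\Big). \tag{19}$$

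By (9), (8) and (18), $E_Q\int j_G\le C(1+r_n)$. Together with (19) for fixed $\eta$ and $A$, this proves (a).

For (b), take $\mathcal A=\{\widehat I_n\ge I(f)+\varepsilon\}$ and pass to a subsequence on which $r_n\le r$. By (5), $nh^3\to\infty$, so $\int\theta D\to0$. Letting $n\to\infty$, then $A\to\infty$, then $\eta\to0$, we see that the left side of (19) tends to zero.

Let $r'>r$. Markov's inequality gives $Q\{\int m\le r'\}\ge1-r/r'$. Hence for large $n$ there are outcomes in $\mathcal A$ for which

$$\int m\le r',\qquad\int_Sj_G\ge I(f)+\varepsilon-o(1).$$

If $r'$ is close to $r$, Lemma 3.3 applies with the given $b$ and yields $\varepsilon\le r'\kappa(b)$. Let $r'\downarrow r$. □

**Proof of Theorem 3.1.** For smooth $v$ with compact support in $(-s_n,s_n)$,

$$\widehat I_n\ge\int(2v\widehat f_n'-v^2\widehat f_n)=\frac1n\sum_{i=1}^n\int K(z)(-2v'-v^2)(X_i+hz)\,dz. \tag{20}$$

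Moreover,

$$\int(2vf'-v^2f)=I(f)-\int_{\{f>0\}}f\,(v-f'/f)^2, \tag{21}$$

and the last integral can be made arbitrarily small. For fixed $v$ the summands in (20) are uniformly bounded, and their mean tends to the left side of (21). Hoeffding's inequality proves the last assertion of the theorem. The same test functions show that

$$\liminf_n\int_Sj_{\sigma^2}\ge I(f). \tag{22}$$

Suppose (i) holds. By (5), $nh^2\ge n^{1/3}$ for large $n$. By Lemma 3.4(b) with $b=\infty$, the probability of overestimation by $\varepsilon$ is eventually at most $\exp\{-\varepsilon nh^2/(2\kappa(\infty))\}$. The Borel–Cantelli lemma gives (ii), and (ii) implies (iii).

To show that (iii) implies (i), we bound $E\widehat I_n$ from below. Since $K$ is not an exponential function, we can fix $L$ with

$$\inf_\alpha\int_{-L}^L(K'-\alpha K)^2>0.$$

Consider a point $x$ where $\sigma^2>4(D+\Omega_L)$. Put $\bar u=u_{\sigma^2}(x)$, so that $0<\bar u\le3\sigma(x)^2$, and put $\alpha=p_{\sigma^2}(x)/\bar u$. At this point let $u=u_{\nu_n}$ and $Y=p_{\nu_n}-\alpha u$. Then $Y$ is a sum of independent centred terms, and

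$$Ej_{\nu_n}-j_{\sigma^2}=E\frac{Y^2}u,\qquad EY^2=\tau\mu,\qquad E(Y^2u)\le\tau\mu(\bar u+\tau\|K\|_\infty),$$

where $\mu=(K'-\alpha K)^2*\sigma^2(x)\ge c\sigma(x)^2$. By the Cauchy–Schwarz inequality,

$$E\frac{Y^2}u\ge\frac{(EY^2)^2}{E(Y^2u)}\ge c'\theta\sigma^2 .$$

At all other points $Ej_{\nu_n}\ge j_{\sigma^2}$ by convexity. Hence

$$E\widehat I_n\ge\int_Sj_{\sigma^2}+c'V_n-4c'\int\theta(D+\Omega_L). \tag{23}$$

By (5), $\tau/V_n\to0$. So Lemma 3.4(a) shows that the variables $\widehat I_n/(1+V_n)$ are uniformly integrable.

Assume (iii), and suppose that $V_n\to V\in(0,\infty]$ along a subsequence. If $V=\infty$, then $E\widehat I_n/(1+V_n)\to0$, which contradicts (23). If $V<\infty$, then $E\widehat I_n\to I(f)$. In this case $nh\to\infty$ by (5), so (7), (22) and (23) give $\liminf E\widehat I_n\ge I(f)+c'V$. This is again a contradiction. □

**Proof of Theorem 3.2.** Put $\mathcal A_n=\{\widehat I_n\ge I(f)+\varepsilon\}$. Note that $\tau\to0$ by (5).

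*Upper bound.* Let $0<r<r_1<R_a(\varepsilon)$. If $a>0$, take $b=ar_1$. If $a=0$, take $b>0$ small. By Lemma 3.2, $r\kappa(b)<\varepsilon$ in both cases. Lemma 3.4(b) then gives $P(\mathcal A_n)<e^{-r/\tau}$ for large $n$.

*Lower bound.* Let $r>R_a(\varepsilon)$, and fix $x_0$ with $f(x_0)>0$. We deform $f$ near a point $x_n$, chosen as follows.

If $a>0$, choose a profile $\rho$ with $\mathcal E(\rho)<ar$ and $r\mathcal J(\rho)>\varepsilon\mathcal E(\rho)$. Put $t=r/\mathcal E(\rho)$ and $\zeta=\sqrt t\,(\rho-1)$. Since $t>1/a$, we can fix $t'\in(1/a,t)$. For large $n$ there is $x_n^*\in[-s_n,s_n]$ with $f(x_n^*)\le t'h$. By continuity there is $x_n$ between $x_0$ and $x_n^*$ with $f(x_n)=th$. By (6), $|x_n-x_n^*|/h\to\infty$.

If $a=0$, put $x_n=x_0$ and $\rho\equiv1$. Choose a bounded $\zeta$ with bounded support such that $\|\zeta\|_2^2=2r$ and $\|K'*\zeta\|_2^2>\varepsilon$. This is possible because $r\kappa(0)>\varepsilon$.

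In both cases $[x_n-Lh,x_n+Lh]\subset(-s_n,s_n)$ for each fixed $L$ and large $n$, and

$$\int\frac{(K'*\zeta)^2}{K*\rho}>\varepsilon .$$

As in (21), there are $\delta>0$ and smooth compactly supported functions $v_0,v_1$, with $v_0$ supported in $\{f>0\}\setminus\{x_0\}$, such that

$$\int(2v_0f'-v_0^2f)>I(f)-\delta,\qquad\int(2v_1\,K'*\zeta-v_1^2\,K*\rho)>\varepsilon+2\delta. \tag{24}$$

Put

$$t_n=f(x_n)/h,\qquad\rho_n=1+t_n^{-1/2}\zeta,\qquad\bar\sigma(y)=\sigma(x_n/h+y).$$

Thus $t_n=t$ if $a>0$, and $t_n\to\infty$ if $a=0$. By (6), $\bar\sigma(y)-\sqrt{t_n}$ tends to zero locally uniformly and is bounded in absolute value by $C\sqrt{|y|}$. Let $Q_n$ be the law of an independent sample from the density

$$g_n(x)=N_n^{-1}f(x)\,\rho_n\Big(\frac{x-x_n}h\Big).$$

The normalising constant is $N_n=1+O(h^2\sqrt{t_n})\to1$, and $g_n\to f$ in $L_1$. Furthermore,

$$\int g_n\log\frac{g_n}f=\frac1{N_n}\Big(h^2\int\bar\sigma^2\ell(\rho_n)-\ell(N_n)\Big)\le h^2(r+o(1)). \tag{25}$$

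Apply (20) with

$$v(x)=v_0(x)+h^{-1}t_n^{-1/2}v_1\Big(\frac{x-x_n}h\Big).$$

For large $n$ the two terms have disjoint supports, so the right side of (20) splits into two averages. The one containing $v_0$ converges in $Q_n$-probability to the first integral in (24). The other is

$$T_n=\tau\sum_{i=1}^nw_n\Big(\frac{X_i-x_n}h\Big),\qquad w_n(y)=\int K(z)\big(-2t_n^{-1/2}v_1'-t_n^{-1}v_1^2\big)(y+z)\,dz .$$

Here $|w_n|\le t_n^{-1/2}\bar w$ for a fixed bounded function $\bar w$ with $\int(1+|y|)\bar w<\infty$. By dominated convergence and integration by parts,

$$E_{Q_n}T_n=\frac1{N_n}\int\bar\sigma^2\rho_nw_n=t_n\int\rho_nw_n+o(1)=\int(2v_1\,K'*\zeta-v_1^2\,K*\rho_n)+o(1).$$

This tends to the second integral in (24). Also

$$\operatorname{Var}_{Q_n}T_n\le\frac\tau{N_n}\int\bar\sigma^2\rho_nw_n^2=O(\tau)\to0 .$$

Hence $Q_n(\mathcal A_n)\to1$. The standard entropy inequality

$$-Q_n(\mathcal A_n)\log P(\mathcal A_n)\le n\int g_n\log\frac{g_n}f+\log2$$

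and (25) give $\liminf\tau\log P(\mathcal A_n)\ge-r$. □

**Proof of Theorem 3.3.** We have $\kappa(0)=2\sup\xi^2e^{-\xi^2}=2/e$. By Lemma 3.2 it suffices to show that $\mathcal J(\rho)\le(2/e)\mathcal E(\rho)$ for every profile.

Let $u_t$ be the convolution of $\rho$ with the $N(0,t)$ density, and let $\Phi(t)=\int(u_t')^2/u_t$. Then $\Phi(1)=\mathcal J(\rho)$. For $t>0$ the function $u_t$ is bounded away from zero and $u_t-1$ is a Schwartz function, which justifies the integrations by parts below. We have $\frac d{dt}\int\ell(u_t)=-\Phi(t)/2$, and $0\le\int\ell(u_t)\le\mathcal E(\rho)$ by Jensen's inequality. Hence

$$\int_0^\infty\Phi(t)\,dt\le2\mathcal E(\rho). \tag{26}$$

Ledoux, Nair and Wang (2021) proved that Fisher information is log-convex along the heat flow on the line. Since $\rho$ has infinite mass, we repeat the computation. Put $v_k=(\log u_t)^{(k)}$ and $\langle T\rangle=\int u_tT$, so that $\langle v_1T\rangle=-\langle T'\rangle$. The heat equation gives

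$$\Phi=\langle v_1^2\rangle,\qquad\Phi'=-\langle v_2^2\rangle,\qquad\Phi''=\langle v_3^2-2v_2^3\rangle .$$

Let $w=v_3+2v_1v_2+v_1^3/3$. Taking $T=v_1v_2$ and $T=v_1^3$ gives $\langle v_1w\rangle=\Phi'$. Taking $T=v_1v_2^2$, $T=v_1^3v_2$ and $T=v_1^5$ gives

$$\Phi''=\langle w^2\rangle+\tfrac1{45}\langle v_1^6\rangle .$$

By the Cauchy–Schwarz inequality, $\Phi\Phi''\ge(\Phi')^2$.

Thus $\Phi(t)\ge\Phi(1)e^{-\lambda(t-1)}$ for all $t>0$, where $\lambda=-\Phi'(1)/\Phi(1)>0$. By (26),

$$2\mathcal E(\rho)\ge\Phi(1)\,\frac{e^\lambda}\lambda\ge e\,\mathcal J(\rho).$$

It follows that $R_a(\varepsilon)=e\varepsilon/2$ for every $a$. Every subsequence has a further subsequence on which $h_nH(s_n)$ converges in $[0,\infty]$, so Theorem 3.2 completes the proof. □

## 5 Some Examples

**(i)** Truncation can increase the exponent by an arbitrarily large factor. For $0<\delta<1/2$, let $K$ be the convolution of the uniform density on $[-1,1]$ with a smooth density supported in $[-\delta,\delta]$. Then $\|K'\|_1\le1$, so $\kappa(0)\le2$.

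Take $\rho=1+\delta^{-1}\mathbf 1_{[-\delta,\delta]}$. Then $\mathcal E(\rho)\le3\log(1+1/\delta)$ and $u_\rho\le2$. The function $|p_\rho|$ has integral $1$ over each of two disjoint intervals of length $4\delta$. Hence $\mathcal J(\rho)\ge1/(4\delta)$, and

$$\frac{R_0(\varepsilon)}{R_\infty(\varepsilon)}=\frac{\kappa(\infty)}{\kappa(0)}\ge\frac1{24\,\delta\log(1+1/\delta)}\longrightarrow\infty\qquad\text{as }\delta\to0 .$$

**(ii)** For Fisher information, Nadaraya and Sokhadze (2016) choose $s_n\to\infty$ so that $H(s_n)\le h_n^{-1/4}$, and suggest $h_n=n^{-9/40}$. This choice has $a=0$. Since $2s\le H(s)$, we also have $V_n\le(nh_n^{13/4})^{-1}\to0$. For every positive density satisfying (f) and every kernel satisfying (k), their estimator therefore obeys

$$\log P\{|\widehat I_n-I(f)|\ge\varepsilon\}\sim-\frac{\varepsilon\,n^{11/20}}{2\sup_\xi\xi^2|\widetilde K(\xi)|^2}.$$

**(iii)** Let $s_n=\infty$. For a normal density, $\int\min(1,nh_nf)$ is of order $\sqrt{\log(nh_n)}$ as $nh_n\to\infty$. The untruncated estimator is thus consistent exactly when $nh_n^3/\sqrt{\log n}\to\infty$.

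For the Cauchy density the integral is of order $\sqrt{nh_n}$, and the condition is $nh_n^5\to\infty$. So the customary bandwidth $n^{-1/5}$ fails without truncation.

With the Gaussian kernel, whenever the respective condition holds, both densities give

$$\log P\{|\widehat I_n-I(f)|\ge\varepsilon\}\sim-\tfrac e2\,\varepsilon\,nh_n^2 .$$
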